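# A single confidence set for all stable, convex, translation-invariant models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a finite abelian group with $n$ elements, such as a periodic grid, is observed in noise. We test a candidate by correlating its residuals with all fourfold convolutions of arbitrary kernels. Under Gaussian errors this statistic is of exact order $\sqrt L$, where $e^L$ is $n$ times the number of subgroups. On a grid of fixed dimension, the resulting confidence set competes with every estimator designed for a symmetric, convex, translation-invariant model. Its band is at most a constant times as wide as the estimator's uniform error $w$, provided that $w\ge n^{-1/2+\varepsilon}$ and that the estimator tolerates a misspecification proportional to $w$. Without the last proviso, every confidence set may lose a power of $n$. If the dimension $d$ grows, the unavoidable loss is of order $\sqrt d$. A version based on signs is valid for arbitrary independent errors with median zero, and it gives bands for the Lipschitz classes of all invariant pseudometrics at once.

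*Key words and phrases.* Adaptivity, additive combinatorics, confidence bands, modulus of continuity, signs of residuals, sumsets.

## 1. Introduction

Let $G$ be a finite abelian group with $n\ge2$ elements, for instance the periodic grid $\mathbf Z_m^d$. We observe $Y=f_o+E$, where $f_o\in\mathbf R^G$ is unknown and, except in Section 3, $E$ is a standard Gaussian vector.

Dümbgen (1998) builds one confidence set from a goodness-of-fit test and brings in assumptions afterwards, by intersection. His tests use sums of residuals over intervals or rectangles. A single set then gives bands of optimal order, expressed in powers of $\rho_n:=\log(n)/n$, under several smoothness and shape restrictions.

None of these restrictions prefers one location to another. Many other assumptions share this feature but are poorly served by rectangles. The function may be seasonal, nearly constant along a diagonal, or smooth with respect to some unusual metric. For example, no interval sum of $x\mapsto a(-1)^x$ exceeds $|a|$ in modulus. We therefore ask whether one confidence set can serve all translation-invariant convex assumptions.

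Norms, inner products and convolutions on $G$ refer to counting measure. We write $K$ for universal constants, which may change from line to line. Our test statistic is

$$T(h):=\sup\frac{|\langle h,\varphi_1*\varphi_2*\varphi_3*\varphi_4\rangle|}{\max_i\|\varphi_i\|_2},$$

where the supremum runs over all nonzero $\varphi_i\in\mathbf R^G$ with $\|\varphi_i\|_1\le1$. This is a norm with $\|h\|_\infty\le T(h)\le\|h\|_2$. Nothing is assumed about the shape or support of the kernels. With one factor instead of four, the choice $\varphi_1=\operatorname{sign}(E)/n$ would give a value of order $\sqrt n$ at $h=E$. Four factors cannot overfit in this way. Define

$$L:=\log\bigl(n\cdot\#\{\text{subgroups of }G\}\bigr)>1 .$$

**THEOREM 1.1.** (a) *Let $\xi$ be a random vector in $\mathbf R^G$ with $\mathbb E\exp\langle a,\xi\rangle\le\exp(\|a\|_2^2/2)$ for all $a$. Then*

$$\mathbb P\bigl\{T(\xi)>K\sqrt{L+u}\bigr\}\le e^{-u}\quad\text{for all }u\ge0 .$$

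(b) *For a standard Gaussian vector $E$, $\ \mathbb E\,T(E)\ge\sqrt L/K$.*

Every subgroup of $\mathbf Z_m^d$ has $d$ generators, and graphs of homomorphisms supply $m^{\lfloor d^2/4\rfloor}$ different subgroups. Thus

$$(d/4)\log n\le L\le(d+1)\log n\quad\text{for }G=\mathbf Z_m^d .\tag{1}$$

In fixed dimension, therefore, $T(E)$ has the same order as $\|E\|_\infty$.

Let $c(\alpha)\le K\sqrt{L+\log(1/\alpha)}$ be the $(1-\alpha)$-quantile of $T(E)$. Then

$$C(Y,\alpha):=\{f\in\mathbf R^G:T(Y-f)\le c(\alpha)\}$$

is a $(1-\alpha)$-confidence set for $f_o$.

By a *model* we mean a nonvoid convex set $\mathcal M\subset\mathbf R^G$ that is invariant under all translations. It is *symmetric* if $\mathcal M=-\mathcal M$. We put $\mathcal M^\delta:=\{f+e:f\in\mathcal M,\ \|e\|_\infty\le\delta\}$. An estimator $\hat f$ *has error $w$ on* $\mathcal M$ if $\mathbb P_f\{\|\hat f-f\|_\infty\le w\}\ge3/4$ for all $f\in\mathcal M$. Diameters refer to the supremum norm.

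**THEOREM 1.2.** *Let $\mathcal M$ be a symmetric model, let $w>0$ and $0<\theta\le1$, and suppose that some estimator has error $w$ on $\mathcal M^{\theta w}$. Then for every value of $Y$,*

$$\operatorname{diam}\bigl(C(Y,\alpha)\cap\mathcal M\bigr)\le K\theta^{-3}w\left(1+\frac{c(\alpha)}{\sqrt{1\vee\log(nw^2)}}\right).$$

*If $\mathcal M$ is closed under the maps $f\mapsto\operatorname{sign}(f)(|f|-\delta)^+$, $\delta>0$, then error $w$ on $\mathcal M$ itself suffices, and the bound holds with $\theta=1$.*

For $G=\mathbf Z_m^d$ and $w\ge n^{-1/2+\varepsilon}$, the last factor is bounded in terms of $d,\varepsilon,\alpha$. A sequence of models is called *stable* if the hypothesis holds with fixed $\theta$ and with $w$ of the order of the minimax error on $\mathcal M$. For stable symmetric models in this range, our band has the minimax order, with no additional logarithm. The bound holds for all models simultaneously, so the model may be chosen after seeing the data.

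Stability holds whenever a kernel estimator $\varphi*Y$ with bounded $\|\varphi\|_1$ attains the minimax order, because a misspecification $\delta$ adds at most $(1+\|\varphi\|_1)\delta$ to its error. The last sentence of the theorem covers every symmetric model given by a nondecreasing constraint on the increments $|f(x+a)-f(x)|$. Examples are total variation balls and Sobolev balls of order at most one.

The multiscale tests of Dümbgen and Spokoiny (2001), and the bands of Dümbgen (2003) and Datta, Mukherjee and Sen (2024), dilate and translate prescribed kernels. They achieve sharp constants for particular classes, which we do not attempt.

In point estimation, Goldenshluger and Lepski (2009) select from smoothly parametrized families of kernels by convolving pairs of them. The closest precedent is the work of Juditsky and Nemirovski (2009), continued by Harchaoui, Juditsky, Nemirovski and Ostrovskii (2018), from which we take the idea of applying an unknown filter repeatedly. They mimic any filter $\varphi$ supported in a cube of volume $V$, and they lose a power of $V^{1/2}\|\varphi\|_2$. This quantity dominates $\|\varphi\|_1$, and it is a power of $n$ for thin or scattered windows. Our loss involves only $\|\varphi\|_1$.

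Theorem 1.1 is related to the study of random Cayley graphs. There Green (2005) used the structure of sets with small doubling, and he found that cyclic groups and $\mathbf Z_2^d$ behave differently. Alon and Pham (2025) describe large parts of sumsets by sampling and thresholding; see also Chae and Lee (2026). Their descriptions use at least of order $\log n$ sample points, each costing $\log n$ bits. The main step below removes the first of these two logarithms.

Section 2 treats asymmetric models and adaptivity, Section 3 treats signs, and Section 4 shows that neither $L$ nor stability can be dispensed with. The proofs are collected in Section 5.

## 2. Kernels, moduli and adaptivity

Any two members of $C(Y,\alpha)$ differ by a function $g$ with $T(g)\le2c(\alpha)$. The next result converts this into a pointwise bound. Its hypotheses are local and one-sided.

**PROPOSITION 2.1.** *Let $\varphi,\varphi'\in\mathbf R^G$ have $\ell_1$-norms at most $B\ge1$ and $\ell_2$-norms at most $v$. Let $J$ be the union of their supports and $\{0\}$. If $b\ge0$ and*

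$$\varphi'*g-b\le g\le\varphi*g+b\quad\text{on }x-J-J-J,$$

*then $|g(x)|\le16B^3\bigl(b+vT(g)\bigr)$.*

This also covers nonperiodic restrictions, away from the boundary. For instance, identify $\mathbf Z_n$ with an equispaced design in $[0,1]$. Let $f$ be convex, and let $f_o$ lie in a Hölder ball of order $\beta\le2$. Take for $\varphi*g(x)$ the mean of $g(x+i)$ over $|i|\le k$, and for $\varphi'*g(x)$ the mean of $2g(x+i)-g(x+2i)$ over $1\le i\le k$. More than $8k$ steps from the boundary, $g=f-f_o$ satisfies the hypothesis with $B=3$, $v=3k^{-1/2}$ and $b=O((k/n)^\beta)$. Optimizing $k$ recovers the adaptive rate $\rho_n^{\beta/(2\beta+1)}$ of Dümbgen (1998) for convex functions.

In general no kernels need to be exhibited. For a model $\mathcal D$ containing $0$, let

$$\omega(\sigma,\delta\mid\mathcal D):=\sup\{\|h\|_\infty:h\in\mathcal D^\delta,\ \|h\|_2\le\sigma\}.$$

For $\delta=0$ and $\mathcal D$ a difference of two classes, this is the modulus of continuity of Donoho (1994) and Cai and Low (2004).

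**THEOREM 2.2 (Adaptivity).** *Let $\mathcal M_o\subset\mathcal M$ be models, and suppose that $\omega(\sigma,\delta\mid\mathcal M-\mathcal M_o)\le w$, where $\sigma>0$ and $0<\delta\le w$. Then for every $Y$,*

$$\|f-f_o\|_\infty\le128\,(w/\delta)^3\,w\,\bigl(1+2c(\alpha)/\sigma\bigr)$$

*whenever $f\in C(Y,\alpha)\cap\mathcal M$ and $f_o\in C(Y,\alpha)\cap\mathcal M_o$.*

The hypothesis is necessary for the success of a tailor-made interval. Suppose that the errors have variance $\sigma^2$, and that some interval for the value at $0$ has coverage $0.9$ on $\mathcal M^\delta$ and length at most $w$ with probability $0.9$ on $\mathcal M_o$. Two means at distance at most $\sigma$ give laws at total variation distance less than $0.4$. Hence $\omega(\sigma,\delta\mid\mathcal M-\mathcal M_o)\le w$.

Now take $\sigma^2=L$ and $\delta$ proportional to $w$. Whatever such an interval achieves at one point with noise variance $L$, our set achieves at all points with unit variance, up to a constant. On a grid of fixed dimension this is the usual passage from $1/n$ to $\rho_n$.

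## 3. Confidence sets based on signs

In this section the errors $E(x)$ are only assumed to be independent with median zero. Following Section 3 of Dümbgen (1998), let $\operatorname{sign}(Y,f)$ be the set of all $s\in\{-1,1\}^G$ with $s\cdot(Y-f)\ge0$ pointwise. Let $c_*(\alpha)$ be the $(1-\alpha)$-quantile of $T(\Sigma)$, where $\Sigma$ is uniform on $\{-1,1\}^G$, and put

$$C_*(Y,\alpha):=\{f:T(s)\le c_*(\alpha)\text{ for some }s\in\operatorname{sign}(Y,f)\}.$$

Breaking ties at random produces a copy of $\Sigma$ in $\operatorname{sign}(Y,f_o)$. So the coverage probability is at least $1-\alpha$.

As in that paper, let $H$ be a nondecreasing function, equal to $\infty$ on $]1,\infty[$, such that

$$\mathbb P\{E(x)\le H(u)\}\wedge\mathbb P\{E(x)\ge-H(u)\}\ge(1+u)/2\quad\text{for }x\in G,\ 0\le u\le1 .$$

Put $u_k:=K_o\sqrt{(L+\log(1/\alpha))/k}$ with a sufficiently large universal constant $K_o$.

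**THEOREM 3.1.** *With probability at least $1-1/n$, the following holds for all $f\in C_*(Y,\alpha)$, all $k\ge1$ and all sets $A_1,\dots,A_4\subset G$ with at least $k$ elements each. If $A:=A_1+A_2+A_3+A_4$, then*

$$\min_{x\in A}(f-f_o)(x)\vee\min_{x\in A}(f_o-f)(x)\le H(u_k).$$

Proposition 3.1(b) of Dümbgen (1998) is a bound of this form for the members of a prescribed family $\mathcal A_n$, with $\log\#\mathcal A_n$ in place of $L$. Here all fourfold sumsets are admitted. On a grid of fixed dimension they cost no more than the rectangles, up to a constant.

Now let $\Delta:G\to[0,\infty]$ be symmetric and subadditive with $\Delta(0)=0$, so that $\Delta(x-y)$ is an invariant pseudometric. Define

$$\mathcal M_\Delta:=\{f:|f(x)-f(y)|\le\Delta(x-y)\text{ for all }x,y\},$$

$$N(b):=\#\{\Delta\le b\},\qquad w_\Delta:=\inf_{b\ge0}\bigl(b+\sqrt{L/N(b)}\bigr).$$

**THEOREM 3.2 (Lipschitz classes).** (a) *On the event of Theorem 3.1, for every $\Delta$ with $f_o\in\mathcal M_\Delta$ and every $f\in C_*(Y,\alpha)\cap\mathcal M_\Delta$,*

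$$\|f-f_o\|_\infty\le\inf_{b\ge0}\bigl(8b+H(u_{N(b)})\bigr).$$

*If $\limsup_{u\downarrow0}H(u)/u<\infty$, there is $R=R(H,\alpha)$ such that this bound is at most $Rw_\Delta$ whenever $w_\Delta\le1/R$.*

(b) *Let $G=\mathbf Z_m^d$, let the errors be standard Gaussian, and let $w_\Delta\ge n^{-1/2+\varepsilon}$ with $0<\varepsilon<1$. For $n\ge n_o(d,\varepsilon)$, no estimator has error $\frac19\sqrt{\varepsilon/(d+1)}\,w_\Delta$ on $\mathcal M_\Delta$.*

For example, let $\Delta(a):=\operatorname{dist}(\langle z,a\rangle/m,\mathbf Z)^\beta$ on $\mathbf Z_m^d$, where $0<\beta\le1$ and $z\in\mathbf Z^d$ has first coordinate one. Then $\mathcal M_\Delta$ consists of ridge functions, and $N(b)\ge nb^{1/\beta}$ for $b\le1$. For fixed $d$ this gives the one-dimensional rate $w_\Delta=O(\rho_n^{\beta/(2\beta+1)})$, uniformly in $z$.

## 4. Lower bounds

We return to Gaussian errors. Let $\tilde C(Y)$ be any confidence set with coverage probability at least $1-\alpha$ at every $f\in\mathbf R^G$, where $\alpha<1/2$. Limits are taken as $n\to\infty$. We call $f_o$ *confusable* if

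$$\mathbb P_{f_o}\{0\in\tilde C(Y)\text{ and }f_o\in\tilde C(Y)\}\ge1-2\alpha-o(1).$$

In that case $\tilde C(Y)\cap\mathcal M$ has diameter at least $\|f_o\|_\infty$ with this probability, for every symmetric model $\mathcal M$ containing $f_o$.

**THEOREM 4.1.** *For any sequence of groups, there are a subgroup $U$ with $\#U\le\sqrt n$ and a confusable $f_o$, constant on the cosets of $U$, such that*

$$\|f_o\|_\infty=\sqrt{L/(32\,\#U)}.$$

The functions constant on the cosets of $U$ form a model $\mathcal M_\Delta$. If $U$ is known, the coset means have error $K\sqrt{\log(n)/\#U}\ge n^{-1/4}$ on it, even under a proportional misspecification. So the factor $\sqrt{L/\log n}$ in Theorem 1.2 is unavoidable on every group. By (1), it is of order $\sqrt d$ on $\mathbf Z_m^d$.

**THEOREM 4.2.** *Let $G=\mathbf Z_n$, let $0<\varepsilon<1/2$, and let $k$ be an integer with $1\le k\le n^{1/2-\varepsilon}$. Put $w:=4\sqrt{k\log(8n)/n}$ and $\theta:=1/(5\sqrt k)$. There is a symmetric model $\mathcal M$ such that some estimator has error $w$ on $\mathcal M^{\theta w}$, while $\mathcal M$ contains a confusable $f_o$ with*

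$$\|f_o\|_\infty=k\sqrt{2\varepsilon\log(n)/n}\ \ge\ \sqrt\varepsilon\,w/(K\theta).$$

Thus a loss of order $1/\theta$ is necessary, and it can be almost $n^{1/4}$. The construction is the standard one for sparse signals, placed in the frequency domain. Juditsky and Nemirovski (2009) discuss a similar price for adaptive filtering.

## 5. Proofs

Let $\Gamma$ be the group of characters of $G$, written additively, and let $\mu$ be the uniform distribution on $\Gamma$. Recall that $\Gamma$ is isomorphic to $G$. With $\hat\varphi(\chi):=\sum_x\varphi(x)\chi(x)$ we have $\int|\hat\varphi|^2d\mu=\|\varphi\|_2^2$.

A *coset progression of dimension $q$* is the sum of a subgroup and $q$ arithmetic progressions. At most $e^{(3q+1)L}$ subsets of $\Gamma$ are coset progressions of dimension at most $q$.

We use three known results, for nonvoid sets $\Lambda,A\subset\Gamma$ and $M\ge2$. For the first two see Tao and Vu (2006). The third is Theorem 1.1 of Sanders (2012), in slightly weakened form.

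* (Balog–Szemerédi–Gowers) If $\chi_1+\chi_2=\chi_3+\chi_4$ has at least $(\#\Lambda)^3/M$ solutions in $\Lambda$, then some $A\subset\Lambda$ satisfies $\#A\ge M^{-K}\#\Lambda$ and $\#(A+A)\le M^K\#A$.
* (Plünnecke–Ruzsa) If $\#(A+A)\le M\#A$, then $\#(kA-lA)\le M^{k+l}\#A$.
* (Sanders) If $\#(A+A)\le M\#A$, then $2A-2A$ contains a coset progression $Q$ of dimension at most $K\log^7M$ with $\#Q\ge\exp(-K\log^7M)\#A$.

**LEMMA 5.1.** *Suppose that $\chi_1+\chi_2=\chi_3+\chi_4$ has at least $(\#\Lambda)^3/M$ solutions in $\Lambda$. Then there are a coset progression $Q$ of dimension at most $K\log^7M$ and a set $\Lambda'\subset\Lambda$ such that $\Lambda'-\Lambda'\subset Q-Q$ and*

$$\mu(\Lambda')\ge e^{-K\log^7M}\mu(\Lambda),\qquad\mu(Q-Q)\le e^{K\log^7M}\mu(\Lambda).$$

PROOF. Take $A$ from the first result and $Q$ from the third. The inclusions $Q-Q\subset4A-4A$ and $A-Q\subset3A-2A$ show that both sets have at most $M^K\#A$ elements. Some $\chi$ has at least $\#A\,\#Q/\#(A-Q)$ representations as an element of $A$ minus an element of $Q$. Put $\Lambda':=A\cap(\chi+Q)$. □

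Next we need Maurey's sampling method. Let $\|\varphi\|_1\le1$. A *$k$-sample* of $\varphi$ is the average $\pi$ of $k$ independent random functions. Each of them equals $\operatorname{sign}(\varphi(x))1_{\{x\}}$ with probability $|\varphi(x)|$, for $x\in G$, and is zero with the remaining probability. The possible values of $\pi$ lie in a list of size $(2n+1)^k$ that does not depend on $\varphi$. At each character,

$$|\hat\pi|\le1,\qquad\mathbb E\hat\pi=\hat\varphi,\qquad\mathbb E|\hat\pi|^2\le|\hat\varphi|^2+1/k.\tag{2}$$

Hoeffding's inequality, applied to real and imaginary parts, gives

$$\mathbb P\{|\hat\pi-\hat\varphi|\ge\eta/4\}\le4\exp(-k\eta^2/64).\tag{3}$$

Sampling was used for convolutions by Croot and Sisask (2010), and level sets of sampled transforms appear in Bourgain (2014) and Haviv and Regev (2017). Applying (3) on all of $\Gamma$ would require of order $\log n$ sample points. In the next lemma we first confine the large values of $\hat\varphi$ to a small set with a short description. A number of points independent of $n$ then suffices.

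**LEMMA 5.2.** *For each integer $j\ge1$ there is a family $\mathcal S_j$ of subsets of $\Gamma$, with $\log\#\mathcal S_j\le K16^jj^7L$, that has the following property. Let $\eta:=2^{-j}$. Whenever $\|\varphi\|_1\le1$, $\|\varphi\|_2\le v$ and $v>0$, some $S\in\mathcal S_j$ satisfies*

$$\mu(S)\le5\eta^{-2}v^2,\qquad\mu\bigl(\{|\hat\varphi|\ge\eta\}\setminus S\bigr)\le2\eta^6v^2 .$$

PROOF. Put $\ell:=j^7$. Fixed powers of $1/\eta$ will be absorbed into factors $e^{K\ell}$.

*Step 1: A large spectrum yields structure.* Let $\psi$ be the product of $\varphi$ and an indicator function, and let $\Lambda:=\{|\hat\psi|\ge\eta/2\}$. Parseval's identity gives $\mu(\Lambda)\le4\eta^{-2}v^2$. Suppose that $\mu(\Lambda)>\eta^6v^2$.

Choose numbers $c_\chi$ of modulus one with $c_\chi\hat\psi(\chi)=|\hat\psi(\chi)|$. For $\Lambda'\subset\Lambda$ put $P_{\Lambda'}(x):=\int_{\Lambda'}c_\chi\chi(x)\,\mu(d\chi)$. Then

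$$\sum_x\psi(x)P_{\Lambda'}(x)\ge\frac\eta2\,\mu(\Lambda'),\qquad\|P_{\Lambda'}\|_\infty\le\mu(\Lambda'),\qquad\|P_{\Lambda'}\|_2^2=\mu(\Lambda').\tag{4}$$

Let $\mathcal E$ be the number of solutions of $\chi_1+\chi_2=\chi_3+\chi_4$ in $\Lambda$. We have $\|P_\Lambda\|_4^4\le n^{-3}\mathcal E$ and $\|\psi\|_{4/3}^4\le\|\psi\|_1^2\|\psi\|_2^2\le v^2$. Hölder's inequality and (4) give $(\eta/2)^4\mu(\Lambda)^4\le v^2n^{-3}\mathcal E$. Hence $\mathcal E\ge\eta^{10}(\#\Lambda)^3/16$.

Take $Q$ and $\Lambda'$ from Lemma 5.1 with $M=16\eta^{-10}$. Then $Q$ has dimension at most $K\ell$, and

$$\mu(Q-Q)\le e^{K\ell}v^2,\qquad\mu(\Lambda')\ge e^{-K\ell}v^2.$$

Define $\nu:=|P_{\Lambda'}|^2/\mu(\Lambda')$. This is a probability vector on $G$, and $\hat\nu$ vanishes outside $\Lambda'-\Lambda'\subset Q-Q$. Let $A$ be the set of points with $\psi\ne0$ and $|P_{\Lambda'}|\ge\eta\mu(\Lambda')/4$. By (4),

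$$\sum_{x\in A}|\psi(x)|\ge\eta/4,\qquad\text{and}\qquad\nu\ge\eta^2\mu(\Lambda')/16\ge e^{-K\ell}v^2\ \text{ on }A.$$

*Step 2: Iteration.* Start with $\psi=\varphi$. As long as Step 1 applies, set $\psi$ to zero on the resulting set $A$. Each round removes mass at least $\eta/4$, so there are $r\le4/\eta$ rounds. We obtain $\varphi=\varphi'+\varphi''$, where $\varphi'$ is the removed part and

$$\mu\{|\hat\varphi''|\ge\eta/2\}\le\eta^6v^2.\tag{5}$$

If $r=0$, take $S=\varnothing$. Otherwise, let $\bar\nu$ be the average of the $r$ probability vectors, and let $R$ be the union of the $r$ sets $Q-Q$. Then $R=-R$, the transform of $\bar\nu$ vanishes outside $R$, and

$$\mu(R)\le e^{K\ell}v^2,\qquad\bar\nu\ge e^{-K\ell}v^2\ \text{ on the support of }\varphi'.\tag{6}$$

*Step 3: Confining the spectrum of $\varphi'$.* This is the argument of Chang (2002), relative to $\bar\nu$; compare Section 6 of Sanders (2012). Let $\chi_1,\dots,\chi_q$ lie in $\{|\hat\varphi'|\ge\eta/2\}$, and suppose that no sum $\sum_i\epsilon_i\chi_i$ with $\epsilon\in\{-1,0,1\}^q\setminus\{0\}$ lies in $R$. We claim that $q\le K\eta^{-2}\ell$.

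For $q\ge1$, choose $c_i$ of modulus one with $c_i\hat\varphi'(\chi_i)\ge\eta/2$, and put $F:=\sum_i\operatorname{Re}(c_i\chi_i)$. Since $e^{ty}\le\cosh t+y\sinh t$ for $|y|\le1$ and real $t$,

$$\sum_x\bar\nu(x)e^{tF(x)}\le\sum_x\bar\nu(x)\prod_{i=1}^q\bigl(\cosh t+\operatorname{Re}(c_i\chi_i(x))\sinh t\bigr)=(\cosh t)^q\le e^{qt^2/2}.$$

The equality holds because all other terms in the expanded product involve the transform of $\bar\nu$ outside $R$. Thus the set $V$ of points with $\varphi'\ne0$ and $|F|\ge q\eta/4$ satisfies $\bar\nu(V)\le2\exp(-q\eta^2/32)$.

On the other hand, $\langle\varphi',F\rangle\ge q\eta/2$ and $|F|\le q$, so that $\sum_{x\in V}|\varphi'(x)|\ge\eta/4$. The Cauchy–Schwarz inequality gives $\#V\ge\eta^2/(16v^2)$. By (6), $\bar\nu(V)\ge e^{-K\ell}$. The claim follows.

Now take such a sequence of maximal length. By maximality and the symmetry of $R$,

$$\{|\hat\varphi'|\ge\eta/2\}\subset W:=R+\Bigl\{\sum_i\epsilon_i\chi_i:\epsilon\in\{-1,0,1\}^q\Bigr\}.$$

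Moreover, $\mu(W)\le3^q\mu(R)\le\exp(K\eta^{-2}\ell)\,v^2$.

*Step 4: Sampling.* Let $k:=\lceil K\eta^{-4}\ell\rceil$ with $K$ sufficiently large. By (3), there is a realization $\pi$ of a $k$-sample of $\varphi$ for which $Z:=W\cap\{|\hat\pi-\hat\varphi|\ge\eta/4\}$ has measure at most $\eta^6v^2$. Put

$$S:=W\cap\{|\hat\pi|\ge3\eta/4\}.$$

Then $S\subset\{|\hat\varphi|\ge\eta/2\}\cup Z$, which gives the bound on $\mu(S)$. Also,

$$\{|\hat\varphi|\ge\eta\}\setminus S\subset\{|\hat\varphi''|\ge\eta/2\}\cup Z,$$

and (5) gives the second bound.

The set $S$ is determined by at most $4/\eta$ coset progressions of dimension at most $K\ell$, at most $K\eta^{-2}\ell$ characters, and $\pi$. Let $\mathcal S_j$ consist of $\varnothing$ and all sets obtainable from such data. Then $\log\#\mathcal S_j\le K\eta^{-4}\ell L$. □

PROOF OF THEOREM 1.1. (a) Fix kernels $\varphi_1,\dots,\varphi_4$ as in the definition of $T$. Let $v:=\max_i\|\varphi_i\|_2$ and $\eta_j:=2^{-j}$. Let $S_j$ be the union of the four sets that Lemma 5.2 assigns to these kernels, and put

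$$D_j:=S_j\setminus\bigcup_{l<j}S_l,\qquad Z_j:=\{\max_i|\hat\varphi_i|\ge\eta_j\}\setminus S_j,\qquad Z_0:=\varnothing .$$

Then $\mu(D_j)\le20\eta_j^{-2}v^2$ and $\mu(Z_j)\le8\eta_j^6v^2$. In particular, $Z_j$ is empty for large $j$, so the disjoint sets $D_j$ cover the support of $\hat\varphi_1$. On $D_j\setminus Z_{j-1}$ all four transforms are at most $2\eta_j$ in modulus.

Let $\pi_{ij}$ be independent $4^j$-samples of $\varphi_i$, and write $\mathbb E_*$ for expectation over these samples. Let $\psi_j$ be the real part of the function whose transform is $1_{D_j}\prod_{i=1}^4\hat\pi_{ij}$. By (2),

$$\varphi_1*\varphi_2*\varphi_3*\varphi_4=\sum_j\mathbb E_*\psi_j,$$

where only finitely many terms are nonzero. Again by (2),

$$\mathbb E_*\|\psi_j\|_2^2\le(5\eta_j^2)^4\mu(D_j)+\mu(Z_{j-1})\le K\eta_j^6v^2.\tag{7}$$

The function $\psi_j$ is determined by four members of each of $\mathcal S_1,\dots,\mathcal S_j$ and by four samples. It therefore lies in a set $\Psi_j$ that does not depend on the kernels, with $\log\#\Psi_j\le K16^jj^7L$.

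For fixed $\psi$ we have $\mathbb P\{|\langle\xi,\psi\rangle|>\sqrt{2y}\,\|\psi\|_2\}\le2e^{-y}$. For $\psi\in\Psi_j$ take $y=\log\#\Psi_j+(j+1)\log2+u$. A union bound shows that, with probability at least $1-e^{-u}$,

$$|\langle\xi,\psi\rangle|\le K4^jj^{7/2}\sqrt{L+u}\,\|\psi\|_2\quad\text{for all }j\ge1,\ \psi\in\Psi_j .$$

On this event, (7) yields for all choices of the kernels

$$|\langle\xi,\varphi_1*\varphi_2*\varphi_3*\varphi_4\rangle|\le Kv\sqrt{L+u}\,\sum_{j\ge1}8^{-j}4^jj^{7/2}.$$

The series converges.

(b) The uniform distribution on a coset $A$ of a subgroup $U$ is unchanged by convolution with the uniform distribution on $U$. Hence $T(E)\ge\langle E,1_A\rangle/\sqrt{\#A}$. There are at least $n$ cosets, and at least as many cosets as subgroups, so there are at least $e^{L/2}$ of them. Two different cosets $A,A'$ satisfy $\#(A\cap A')^2\le\#A\,\#A'/2$. The corresponding standard Gaussian variables thus have correlation at most $2^{-1/2}$, and Sudakov's inequality gives the assertion. □

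PROOF OF PROPOSITION 2.1. Let $\mathcal P$ consist of the positive and negative parts of $\varphi/B$ and $\varphi'/B$. Put $m_0:=|g(x)|$, and let $m_r$ be the maximum of $|\psi_1*\cdots*\psi_r*g(x)|$ over $\psi_1,\dots,\psi_r\in\mathcal P$.

For $r\le3$, the function $\psi_1*\cdots*\psi_r$ is nonnegative, has mass at most one and is supported in $J+J+J$. Convolving the assumed inequalities with it gives $m_r\le2Bm_{r+1}+b$. The class of kernels in the definition of $T$ is closed under reflection and translation, so $m_4\le vT(g)/B$. Consequently

$$m_0\le(1+2B+4B^2+8B^3)\,b+16B^3vT(g).\qquad□$$

PROOF OF THEOREM 2.2. The set $\mathcal D:=\mathcal M-\mathcal M_o$ is a model containing $0$. The linear functional $h\mapsto h(0)$ is at most $w$ on the intersection of $\mathcal D^\delta$ with the Euclidean ball of radius $\sigma$. Both convex sets have $0$ as an interior point. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [Rockafellar (1970), Corollary 16.4.1]. So some $a\in\mathbf R^G$ satisfies

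$$\sup_{g\in\mathcal D}\bigl(g(0)-\langle a,g\rangle\bigr)+\delta\|1_{\{0\}}-a\|_1+\sigma\|a\|_2\le w .$$

All three terms are nonnegative. With $\varphi(x):=a(-x)$ we obtain $\|\varphi\|_1\le2w/\delta$ and $\|\varphi\|_2\le w/\sigma$. By translation invariance, $g\le\varphi*g+w$ on $G$ for all $g\in\mathcal D$.

The same argument for $-\mathcal D$ gives a kernel $\varphi'$ with the same norm bounds and $g\ge\varphi'*g-w$. Now apply Proposition 2.1 to $g=f-f_o$, which satisfies $T(g)\le2c(\alpha)$. □

**LEMMA 5.3.** *If some estimator has error $w>0$ on a symmetric model $\mathcal M$, then $\omega(\lambda,0\mid\mathcal M)\le4w$, where $\lambda^2:=1\vee\log(nw^2)$.*

PROOF. Otherwise there is $h\in\mathcal M$ with $\|h\|_2\le\lambda$ and $h(0)>4w$.

If $\lambda=1$, the estimator distinguishes $h/2$ from $-h/2$ with success probability at least $3/4$ under each. But the best test achieves at most $\Phi(1/2)<3/4$.

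Now let $y:=\lambda^2=\log(nw^2)$. The set $V:=\{h\ge2w\}$ has at most $y/(4w^2)$ elements. Choosing points greedily, we find $x_1,\dots,x_N$ with $N\ge4e^y/y$ and $x_l-x_i\notin V$ for $i<l$. The translates $h(\cdot-x_i)$ lie in $\mathcal M$ and are more than $2w$ apart in the supremum norm. So the estimator identifies each of them with probability at least $3/4$. Fano's inequality gives $\frac34\log N\le y/2+\log2$, and therefore $y+2\log2\le3\log y$. This is false for all $y>0$. □

PROOF OF THEOREM 1.2. Lemma 5.3, applied to $\mathcal M^{\theta w}$, gives $\omega(\lambda,\theta w\mid\mathcal M)\le4w$. Since $\mathcal M-\mathcal M=2\mathcal M$, it follows that $\omega(2\lambda,2\theta w\mid\mathcal M-\mathcal M)\le8w$. Theorem 2.2 with $\mathcal M_o=\mathcal M$ yields the bound.

For the last statement, let $h=g+e$ with $g\in\mathcal M$ and $\|e\|_\infty\le w$. The function $\tilde g:=\operatorname{sign}(g)(|g|-w)^+$ lies in $\mathcal M$ and satisfies $|\tilde g|\le|h|\le|\tilde g|+2w$. Hence

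$$\omega(\lambda,w\mid\mathcal M)\le\omega(\lambda,0\mid\mathcal M)+2w\le6w,$$

and we conclude as before. □

PROOF OF THEOREM 3.1. Let $K_1$ be the constant in Theorem 1.1(a), and take $K_o:=3K_1$. That theorem gives $c_*(\alpha)\le K_1\sqrt{L+\log(1/\alpha)}$. Only those $k\le n$ with $H(u_k)<\infty$ need to be considered. For these define

$$\zeta_k^\pm(x):=2\cdot1\{\pm E(x)\le H(u_k)\}-1,$$

so that $\mathbb E\zeta_k^\pm(x)\ge u_k$. By Hoeffding's lemma, Theorem 1.1(a) applies to the centered vectors. Use it with $u=\log(2n^2)\le2L$. With probability at least $1-1/n$,

$$T(\zeta_k^\pm-\mathbb E\zeta_k^\pm)\le K_1\sqrt{3L}\quad\text{for all these }k\text{ and both signs.}$$

On this event, suppose that $f-f_o>H(u_k)$ throughout $A$, and let $s\in\operatorname{sign}(Y,f)$. At any $x\in A$ with $\zeta_k^+(x)=1$ we have $Y(x)<f(x)$. Thus $-s\ge\zeta_k^+$ on $A$.

Let $\psi$ be the convolution of the uniform distributions on $A_1,\dots,A_4$. It is a probability vector supported in $A$, and its four factors have $\ell_2$-norm at most $k^{-1/2}$. Therefore

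$$k^{-1/2}T(s)\ge\langle-s,\psi\rangle\ge\langle\zeta_k^+,\psi\rangle\ge u_k-K_1\sqrt{3L/k}.$$

It follows that $T(s)>c_*(\alpha)$, so $f\notin C_*(Y,\alpha)$. The other minimum is treated with $\zeta_k^-$. □

PROOF OF THEOREM 3.2. (a) Let $g:=f-f_o$ and $A_o:=\{\Delta\le b\}$. On the set $(x+A_o)+A_o+A_o+A_o$, the function $g$ differs from $g(x)$ by at most $8b$. Theorem 3.1 gives $|g(x)|\le8b+H(u_{N(b)})$.

For the second assertion choose $b$ with $b+\sqrt{L/N(b)}\le2w_\Delta$. Then $u_{N(b)}\le2K_o\sqrt{1+\log(1/\alpha)}\,w_\Delta$, and the condition on $H$ applies once $w_\Delta$ is small enough.

(b) The function $h_o:=(w_\Delta/2-\Delta)^+$ lies in $\mathcal M_\Delta$. Taking $b=w_\Delta/2$ in the definition of $w_\Delta$ gives $N(w_\Delta/2)\le4L/w_\Delta^2$. Hence $\|h_o\|_2^2\le L$.

Put $\gamma:=\sqrt{\varepsilon/(d+1)}$ and $w:=\gamma w_\Delta/9$. For large $n$, (1) yields $\log(nw^2)\ge\varepsilon\log n\ge\gamma^2L$. Thus $h:=\gamma h_o\in\mathcal M_\Delta$ satisfies $\|h\|_2^2\le\log(nw^2)$ and $h(0)>4w$. By Lemma 5.3, no estimator has error $w$. □

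For the two remaining proofs, let $f$ be a random element of a finite subset of $\mathbf R^G$, and let $f'$ be an independent copy. The chi-squared divergence of the law of $f+E$ from that of $E$ equals $\mathbb E\exp\langle f,f'\rangle-1$. If it tends to zero, some possible value $f_o$ of $f$ satisfies $\mathbb P_{f_o}\{0\in\tilde C(Y)\}\ge1-\alpha-o(1)$. This $f_o$ is confusable.

PROOF OF THEOREM 4.1. Put $t:=L/\log n$ and $a^2:=L/32$. If $t<16$, take $U=\{0\}$ and $f=a1_{\{x\}}$ with $x$ uniform on $G$. The divergence is at most $e^{a^2}/n\le n^{-1/2}$.

Now let $t\ge16$. There are $n^{t-1}$ subgroups, and by duality at least half of them have order at most $\sqrt n$. So for $n\ge4$, some order $k\le\sqrt n$ is shared by at least $n^{t-2}$ subgroups. Choose $U$ uniformly among these, choose $x\in G$ uniformly and independently, and put $f:=ak^{-1/2}1_{x+U}$. Then $\tau:=\langle f,f'\rangle/a^2$ lies in $[0,1]$ and has mean $k/n$.

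If $\tau>1/t$, then $U\cap U'$ has index less than $t$ in both $U$ and $U'$. A group of order less than $t$ is generated by $q:=\lfloor\log_2t\rfloor$ elements. Hence $U\cap U'$ is the common kernel of $q$ characters of $U$, and $U'$ is generated by $U\cap U'$ and $q$ further elements. Given $U$, this leaves at most $n^{2q}$ choices for $U'$. Consequently

$$\mathbb Ee^{a^2\tau}-1\le a^2e^{a^2/t}\,\mathbb E\tau+e^{a^2}\,\mathbb P\{\tau>1/t\}\le Ln^{1/32-1/2}+n^{t/32+2\log_2t+2-t}.$$

The second term is at most $n^{-5}$. The first tends to zero because $L\le(1+\log_2n)\log n$. □

PROOF OF THEOREM 4.2. The functions $e_l(x):=\sqrt{2/n}\cos(2\pi lx/n)$, $1\le l<n/2$, are orthonormal. Form $k$ disjoint blocks of $q:=\lfloor(n-1)/(2k)\rfloor$ frequencies each. Pick one frequency from each block, uniformly and independently, and let $f$ be $\sqrt{\varepsilon\log n}$ times the sum of the chosen $e_l$. Then $\|f\|_\infty=f(0)=k\sqrt{2\varepsilon\log(n)/n}$, and

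$$\mathbb E\exp\langle f,f'\rangle\le(1+n^\varepsilon/q)^k\to1 .$$

Let $f_o$ be a confusable value of $f$. Let $\mathcal M$ be the span of the sines and cosines at its $k$ frequencies. The orthogonal projection onto $\mathcal M$ is convolution with a kernel $\varphi$ satisfying $\|\varphi\|_2=\sqrt{2k/n}$, and hence $\|\varphi\|_1\le\sqrt{2k}$. On $\mathcal M^{\theta w}$, the estimator $\varphi*Y$ has bias at most $(1+\sqrt{2k})\theta w\le w/2$. By a union bound, $\|\varphi*E\|_\infty\le\sqrt{2\log(8n)}\,\|\varphi\|_2=w/2$ with probability at least $3/4$. □

**Some final remarks.** The results concern statistical accuracy only. We know of no polynomial-time algorithm for evaluating $T$, and the constant in Theorem 1.1 inherits the large constants of the structure theorems. The dependence on $\theta$ is determined only up to the gap between $\theta^{-1}$ and $\theta^{-3}$. The fourth convolution factor is what makes the final series in the proof of Theorem 1.1(a) converge. We do not know whether that theorem holds with two or three factors. With two, the proof of Proposition 2.1 would give $B$ in place of $B^3$, and the gap would close.

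## References

Alon, N. and Pham, H. T. (2025). Random Cayley graphs and random sumsets. arXiv:2509.02561.

Bourgain, J. (2014). An improved estimate in the restricted isometry problem. *Lecture Notes in Math.* **2116** 65–70.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32** 1805–1840.

Chae, J. and Lee, H. (2026). Random Cayley sum hypergraphs and $k$-fold sumsets. arXiv:2610.08629.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* **113** 399–419.

Croot, E. and Sisask, O. (2010). A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.* **20** 1367–1396.

Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

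Dümbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. *Ann. Statist.* **26** 288–314.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71.

Green, B. (2005). Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* **25** 307–326.

Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovskii, D. (2018). Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. *Lecture Notes in Math.* **2169** 163–179.

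Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* **27** 157–179.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

Sanders, T. (2012). On the Bogolyubov–Ruzsa lemma. *Anal. PDE* **5** 627–655.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge Univ. Press.
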